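\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Dir}{Dir}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Learning Guarantees for\\ Mixed Membership Community Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed membership block model, each node of a network divides its weight among $k$ hidden communities according to a Dirichlet distribution. Anandkumar, Ge, Hsu and Kakade proved that the memberships, their supports and the edge probabilities can be learned in polynomial time, with explicit dependence on $k$ and on the overlap. We give a short proof of their main theorem through a simpler estimator. We embed the nodes by a spectral projection, and read off each community as the top eigenvector of a randomly weighted covariance matrix. No tensor power iterations, initialization or deflation are needed. The proof covers sparse graphs, growing $k$ and every value of the overlap parameter. We also show that the support threshold has to depend on the separation of the edge probabilities, a dependence which the original statement suppresses.
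\end{abstract}

\section{Introduction}

Communities in a network usually overlap. The mixed membership stochastic block model (MMSB) of \citet{ABFX} describes this by giving every node a random probability vector over the communities. \citet{AGHK}, henceforth AGHK, gave the first polynomial time learning guarantees for this model. They whiten a tensor of $3$-star counts and decompose it by a modified power method, and most of their long proof goes into the stability of these two operations. In this paper, we obtain the guarantees of their main theorem without either operation.

\subsection{Summary of Results}

The main theorem of AGHK (their Theorem 1.1) concerns $n$ nodes and $k$ communities of equal expected size. The connectivity matrix $P$ equals $p$ on the diagonal and $q<p$ elsewhere, and the Dirichlet parameter $\alpha_0\ge0$ measures the overlap. Let $\Pi$ be the $k\times n$ membership matrix, with rows $\Pi^i$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

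\begin{theorem}[Main result]\label{thm:intro}
Suppose that
\begin{equation}\label{eq:scaling}
n=\tilde\Omega\big(k^2(\alpha_0+1)^2\big),\qquad
\frac{p-q}{\sqrt p}=\tilde\Omega\Big(\frac{(\alpha_0+1)k}{\sqrt n}\Big).
\end{equation}
Given the graph, $k$ and $\alpha_0$, a randomized polynomial time algorithm returns estimates which, with high probability and after relabeling the communities, satisfy
\begin{align*}
\frac1n\max_i\|\hat\Pi^i-\Pi^i\|_1&=\tilde O\Big(\frac{(\alpha_0+1)^{3/2}\sqrt p}{(p-q)\sqrt n}\Big),\\
\max_{i,j}|\hat P_{ij}-P_{ij}|&\le\varepsilon_P,\qquad\text{where }\ \varepsilon_P=\tilde O\Big(\frac{(\alpha_0+1)k\sqrt p}{\sqrt n}\Big).
\end{align*}
Given also a threshold $\xi\ge\varepsilon_P/(p-q)$, it returns $\hat S$ such that, for all $i\in[k]$ and $v\in[n]$,
\begin{equation}\label{eq:support}
\Pi(i,v)\ge\xi\ \Rightarrow\ \hat S(i,v)=1,\qquad
\Pi(i,v)\le\xi/2\ \Rightarrow\ \hat S(i,v)=0 .
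\end{equation}
\end{theorem}

The hypotheses and the bound for $\hat\Pi$ are those of AGHK. Our $\varepsilon_P$ is smaller than theirs by a factor $\sqrt{\alpha_0+1}$, and we do not need their standing assumption $\alpha_0<k$. Theorem~\ref{thm:main} makes the logarithms explicit.

\paragraph{The support threshold:}
AGHK write the condition on the threshold as $\xi=\Omega(\varepsilon_P)$. Their argument (their Appendix B.4) estimates $q+(p-q)\Pi(i,v)$ to within $O(\varepsilon_P)$, so the factor hidden in this $\Omega$ is of order $1/(p-q)$. We display that factor. Without it, the claim is false for every estimator (Proposition~\ref{prop:lower}).

\subsection{Overview of Techniques}

\paragraph{Denoising before taking moments:}
A spectral projection recovers the centered membership vectors up to one unknown isometry. The error is small both in spectral norm and at each node. After this step the graph is never used again, and every later perturbation bound is a product of norms.

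\paragraph{One eigenvector per community:}
After a shift along the all-ones vector, every slice of the third moment of the memberships is a diagonal matrix. Its eigenvectors therefore reveal the isometry. In a Gaussian slice, a given community has the top eigenvalue, with a margin, with probability $\Omega(1/k)$. This margin can be observed, so we draw $\tilde O(k)$ slices and keep those which have one. Each community comes from its own slice, and errors do not accumulate.

\paragraph{The P\'olya urn:}
We need three facts about a Dirichlet vector: its moments, its norm and its sparsity. Each takes a few lines in the urn representation, uniformly in $\alpha_0$.

\subsection{Related Work}

\paragraph{Mixed membership models:}
The closest work is AGHK, and we know of no other proof of their theorem. \citet{HS} use low degree polynomials and semidefinite programming to reach constant average degree. Their guarantee is a correlation with the true memberships, rather than an $\ell_1$ or support bound. \citet{JKL} and \citet{MSC} locate the corners of a spectral embedding. This requires nearly pure nodes, and there are none when $\alpha_0\gg\log n$ (Lemma~\ref{lem:dir}). \citet{RPT} prove consistency of fitting a minimum volume polytope to the embedding, for a fixed model.

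\paragraph{Spectral projections:}
Projecting one half of the nodes onto a subspace learned from the other half is due to \citet{McS}; see also \citet{Vu}. In sparse graphs we must discard a few coordinates, in the spirit of the removal of high degree vertices by \citet{FO}.

\paragraph{Moments and random slices:}
That a corrected third moment of the Dirichlet distribution is diagonal is due to \citet{AFHKL}. Proposition~\ref{prop:moments} is a variant of their identity, and shifts along the all-ones vector also appear in AGHK and in \citet{HS}. Decomposing a tensor through its slices goes back to Jennrich \citep{Har}. Taking only the top eigenvectors of many Gaussian slices is an idea used by \citet{AGJ}, \citet{MSS}, \citet{AGMR} and \citet{SS}. Our contribution is to show that, applied to the embedded nodes, this idea gives the full rates of AGHK with an elementary analysis.

\section{Community Model and Its Moments}

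\paragraph{Notation:}
For a matrix $M$, we write $M_v$ for a column, $M^i$ for a row and $M_T$ for the submatrix of columns in $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\one$ is an all-ones vector. For $T\subseteq[n]$, let $J_T$ be the orthogonal projection of $\R^n$ onto the vectors that are supported on $T$ and sum to zero, and let $J=J_{[n]}$. Put
\[
a=\alpha_0+1,\qquad L=\log n,\qquad \Sigma=I-\one\one^\top/k\in\R^{k\times k}.
\]
``With high probability'' (w.h.p.) means with probability at least $1-n^{-K}$, for an arbitrary fixed $K$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K$.

\paragraph{Mixed membership model:}
Let $k\ge2$ and $0\le q<p\le1$. The columns $\pi_1,\dots,\pi_n$ of $\Pi$ are independent copies of $\pi\sim\Dir(\alpha_0/k,\dots,\alpha_0/k)$. For $\alpha_0=0$, this means a uniformly random basis vector. Given $\Pi$, the entries $G_{uv}$, $u\neq v$, of the adjacency matrix are independent Bernoulli variables with means $\pi_u^\top P\pi_v$, and $G_{vv}=0$. The proofs apply equally to the undirected model, in which $G_{uv}=G_{vu}$.

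\paragraph{Standardized memberships:}
Define
\[
z=\sqrt{ak}\,\Big(\pi-\frac{\one}{k}\Big),\qquad
\lambda=\frac{2\sqrt{ak}}{a+1},\qquad x=z+\frac{\lambda}{k}\one .
\]
Then $\Sigma z=z$, $\|z\|^2\le ak$ and $\sqrt{k/a}\le\lambda\le\sqrt k$. Define $z_v,x_v$ from $\pi_v$ in the same way, and let $Z,X$ have these columns. With the noise matrix $N=G-\Pi^\top P\Pi$, we have
\begin{equation}\label{eq:G}
G=d\,\one\one^\top+\frac{\sigma}{\sqrt n}Z^\top Z+N,\qquad
d=q+\frac{p-q}{k},\qquad \sigma=\frac{(p-q)\sqrt n}{ak}.
\end{equation}

\paragraph{Urn representation:}
Given $\pi$, draw labels $\ell_1,\ell_2,\dots\in[k]$ independently from $\pi$. Unconditionally, these labels follow P\'olya's urn \citep{BM}. The label $\ell_1$ is a fresh uniform draw. For $t\ge1$, the label $\ell_{t+1}$ is a fresh uniform draw with probability $\alpha_0/(\alpha_0+t)$, and otherwise copies a uniformly chosen earlier draw.

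\begin{proposition}[Moments]\label{prop:moments}
We have $\E z=0$, $\E zz^\top=\Sigma$, and
\[
\E\big[\ip{c,z}\,xx^\top\big]=\lambda\Diag(\Sigma c)\qquad\text{for all }c\in\R^k .
\]
\end{proposition}

\begin{proof}
Symmetry gives $\E z=0$. Let $c,f,g\perp\one$. Then $\E\ip{c,\pi}\ip{f,\pi}\ip{g,\pi}=\E\,c_{\ell_1}f_{\ell_2}g_{\ell_3}$. Condition on which draws copy which. Unless all three descend from the first, one of them is uniform and independent of the others, and the expectation vanishes. All three descend from the first with probability $\frac1a\cdot\frac2{a+1}$. For two draws, the corresponding probability is $\frac1a$. After scaling,
\[
\E\ip{f,z}\ip{g,z}=\ip{f,g},\qquad
\E\ip{c,z}\ip{f,z}\ip{g,z}=\lambda\sum_ic_if_ig_i .
\]
Hence $\E zz^\top=\Sigma$ and
\[
\E\ip{c,z}zz^\top=\lambda\Sigma\Diag(c)\Sigma=\lambda\Diag(c)-\tfrac\lambda k(c\one^\top+\one c^\top).
\]
Replacing $zz^\top$ by $xx^\top$ cancels the last term. For general $c$, use $\ip{c,z}=\ip{\Sigma c,z}$.
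\end{proof}

\section{Learning Algorithm}\label{sec:alg}

The input is $G$, $k$, $\alpha_0$ and, for support recovery only, $\xi$.

\paragraph{Step 1 (Embedding):}
Split $[n]$ into fixed sets $A,B$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Do the following for $(U,T)=(A,B)$ and for $(U,T)=(B,A)$.
\begin{enumerate}
\item Let $\Gamma=|U|^{-1/2}JG_U$ and $\hat\sigma=\|\Gamma\|$, and let $\hat d$ be the average entry of $G_U$. Set $\hat q=\hat d-a\hat\sigma/\sqrt n$ and $\hat p=\hat q+ak\hat\sigma/\sqrt n$.
\item Let $H$ be the projection onto the top $k-1$ left singular vectors of $\Gamma$. Let $D$ be diagonal, with $D_{jj}=1$ if $H_{jj}\le\hat p/L$ and $D_{jj}=0$ otherwise.
\item For $v\in T$, set $y_v=WG_v$, where $W=\dfrac{n}{|T|\hat\sigma}HDJ_T$.
\end{enumerate}
Form $\hat P$ from either pair $(\hat p,\hat q)$. Let $Y$ have columns $y_1,\dots,y_n$.

\paragraph{Step 2 (Random slices):}
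Put $b=L^{-1/2}$ and $\mu=\lambda\one/\sqrt{kn}\in\R^n$, and define
\[
\hat M(h)=\frac1{\lambda n}\sum_{v}\ip{h,y_v}\,(y_v+\mu)(y_v+\mu)^\top,\qquad h\in\R^n .
\]
Draw $\lceil kL^2\rceil$ independent standard Gaussian vectors $g\in\R^n$. Whenever the two largest eigenvalues of $\hat M(g)$ differ by at least $b/4$, record its top unit eigenvector $\theta$, signed so that $\theta^\top\hat M(\theta)\theta\ge0$. Greedily choose a maximal set of recorded vectors with pairwise distances at least $1$. If there are exactly $k$, call them $\hat\phi_1,\dots,\hat\phi_k$. Otherwise set every $\hat\phi_i=0$.

\paragraph{Step 3 (Reconstruction):}
Set
\[
\tilde\Pi(i,v)=\frac1k+\frac{\ip{\hat\phi_i,y_v}}{\sqrt{ak}} .
\]
To get $\hat\Pi$, keep in each row of $\tilde\Pi$ the $s=\min\{n,\lceil8aLn/k\rceil\}$ entries of largest absolute value, and set the others to zero. Let $\hat S(i,v)=1$ if $\tilde\Pi(i,v)\ge3\xi/4$, and $\hat S(i,v)=0$ otherwise.

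\paragraph{Computational complexity:}
The vectors $y_v$ and $\mu$ lie in a known subspace of dimension less than $2k$, so one slice costs $O(nk^2)$ operations. Since $k^2\le n$, the total cost is two truncated singular value decompositions and $\tilde O(n^2k)$ further operations.

\section{Sample Analysis}

\subsection{Recovery Guarantees}

\paragraph{[A] Condition on edge connectivity:}
For a sufficiently small constant $c_0>0$, we assume
\[
\delta:=\frac{ak\sqrt{pL}}{(p-q)\sqrt n}\le c_0 .
\]
This is the second condition in \eqref{eq:scaling}. It implies the first, because $p-q\le p\le1$. Indeed,
\begin{equation}\label{eq:delta}
\delta^2\ge\frac{a^2k^2L}{np}\ge\frac{a^2k^2L}{n},\qquad\text{and also}\qquad\sigma\delta=\sqrt{pL}.
\end{equation}
Condition [A] is in force in all the lemmas below.

\begin{theorem}[Guarantees for $P$, $\Pi$ and the support]\label{thm:main}
Under [A], w.h.p.\ and after relabeling the communities,
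\begin{align}
\max_{i,j}|\hat P_{ij}-P_{ij}|&\lesssim(p-q)\delta,\label{eq:P}\\
\max_{i,v}|\tilde\Pi(i,v)-\Pi(i,v)|&\lesssim L^2\delta,\label{eq:entry}\\
\frac1n\max_i\|\hat\Pi^i-\Pi^i\|_1&\lesssim\frac{a^{3/2}L^{5/2}\sqrt p}{(p-q)\sqrt n}.\label{eq:l1}
\end{align}
Moreover, for a constant $C_1$, \eqref{eq:support} holds whenever $\xi\ge C_1L^2\delta$.
\end{theorem}

Theorem~\ref{thm:intro} follows with $\varepsilon_P=C_1L^2(p-q)\delta=C_1L^{5/2}ak\sqrt{p/n}$, on taking $C_1$ large enough.

\paragraph{Stochastic block models $(\alpha_0=0)$:}
If $C_1L^2\delta\le1$, the choice $\xi=1$ gives $\hat S=\Pi$. Thus every node is classified correctly when $(p-q)/\sqrt p=\tilde\Omega(k/\sqrt n)$, which is Corollary 4.1 of AGHK.

\paragraph{Dependence of the threshold on $p-q$:}
In the following example, \eqref{eq:scaling} holds and $\varepsilon_P=\tilde O(n^{-3/4})$, while $\varepsilon_P/(p-q)=\tilde O(n^{-1/4})$. The example is not used in the proof of Theorem~\ref{thm:main}.

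\begin{proposition}[The factor $1/(p-q)$ is necessary]\label{prop:lower}
Let $k=2$, $\alpha_0=1$, $p=2q=n^{-1/2}$ and $1/n\le\xi=o(n^{-1/4})$. For large $n$, every estimator violates \eqref{eq:support}, under both labelings, with probability bounded away from zero.
\end{proposition}

\subsection{Proof Outline}

The proof consists of three lemmas. The first says that Step 1 finds the vectors $z_v$ up to an isometry.

\begin{lemma}[Embedding]\label{lem:embed}
W.h.p., \eqref{eq:P} holds, and there is a matrix $\Phi\in\R^{n\times k}$, determined by $\Pi$, with orthonormal columns $\phi_1,\dots,\phi_k$ and $\Phi\one=\sqrt{k/n}\,\one$, such that
\[
\|Y-\Phi Z\|\lesssim\delta\sqrt n,\qquad \max_v\|y_v-\Phi z_v\|\lesssim\delta\sqrt{kL}.
\]
\end{lemma}

The second says that the slices are nearly diagonal in the basis $\phi_i$. Put
\[
M(h)=\Phi\Diag(\Sigma\Phi^\top h)\Phi^\top,\qquad \eta=\sqrt a\,L^{3/2}\delta .
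\]

\begin{lemma}[Perturbation of the slices]\label{lem:slice}
W.h.p., $\|\hat M(h)-M(h)\|\lesssim\eta$ for all unit vectors $h$, and $\|\hat M(g)-M(g)\|\lesssim\eta b$ for all the Gaussian vectors $g$ drawn in Step 2.
\end{lemma}

The third says that Step 2 finds this basis.

\begin{lemma}[Recovery of the directions]\label{lem:directions}
W.h.p., after relabeling, $\max_i\|\hat\phi_i-\phi_i\|\lesssim\eta$.
\end{lemma}

We prove the lemmas in Appendix~\ref{app:lemmas} and deduce the theorem in Appendix~\ref{app:main}. Appendix~\ref{app:conc} contains the concentration bounds and states the standard results we use.

\subsection{Comparison with the Earlier Proof}

Lemma~\ref{lem:directions} replaces the analysis of power iterations and adaptive deflation in Appendix A of AGHK. It also replaces the convergence results which they import, and the search for good initial vectors in their Appendix C.5. Lemmas~\ref{lem:embed} and~\ref{lem:slice} replace the whitening, symmetrization and tensor perturbation bounds in their Appendices C.1--C.3. Their Appendices B.3 and B.4 build an approximate inverse of $\Pi$ and return to the graph to estimate $P$ and the support. Here $P$ comes from an edge density and one singular value, and the support comes from rounding $\tilde\Pi$. The cases $\alpha_0=0$, $\alpha_0<1$ and $\alpha_0\ge1$ need no separate treatment.

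Our guarantees are for the estimator of Section~\ref{sec:alg}, not for the power method. AGHK also extend their main theorem to unequal community sizes and general $P$ (their Theorem 4.3). We do not treat that extension.

\section{Conclusion}

A spectral embedding and the top eigenvectors of random slices suffice for the main theorem of AGHK, throughout its range of parameters. The argument uses the symmetry between the communities, which makes each of them equally likely to lead a slice. It would be interesting to find an equally short argument for communities of very different sizes.

\begin{thebibliography}{99}\small
\bibitem[Airoldi et al.(2008)]{ABFX} E.~Airoldi, D.~Blei, S.~Fienberg and E.~Xing. Mixed membership stochastic blockmodels. \emph{JMLR} 9:1981--2014, 2008.
\bibitem[Anandkumar et al.(2012)]{AFHKL} A.~Anandkumar, D.~Foster, D.~Hsu, S.~Kakade and Y.-K.~Liu. A spectral algorithm for latent Dirichlet allocation. \emph{NIPS}, 2012.
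\bibitem[Anandkumar et al.(2014a)]{AGHK} A.~Anandkumar, R.~Ge, D.~Hsu and S.~Kakade. A tensor approach to learning mixed membership community models. \emph{JMLR} 15:2239--2312, 2014. Numbering as in arXiv:1302.2684.
\bibitem[Anandkumar et al.(2014b)]{AGJ} A.~Anandkumar, R.~Ge and M.~Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
\bibitem[Arora et al.(2017)]{AGMR} S.~Arora, R.~Ge, T.~Ma and A.~Risteski. Provable learning of noisy-or networks. \emph{STOC}, 2017.
\bibitem[Blackwell and MacQueen(1973)]{BM} D.~Blackwell and J.~MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1:353--355, 1973.
\bibitem[Feige and Ofek(2005)]{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27:251--275, 2005.
\bibitem[Harshman(1970)]{Har} R.~Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics} 16:1--84, 1970.
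\bibitem[Hopkins and Steurer(2017)]{HS} S.~Hopkins and D.~Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
\bibitem[Jin et al.(2017)]{JKL} J.~Jin, Z.~T.~Ke and S.~Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
\bibitem[Ma et al.(2016)]{MSS} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem[Mao et al.(2017)]{MSC} X.~Mao, P.~Sarkar and D.~Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
\bibitem[McSherry(2001)]{McS} F.~McSherry. Spectral partitioning of random graphs. \emph{FOCS}, 2001.
\bibitem[Rubin-Delanchy et al.(2017)]{RPT} P.~Rubin-Delanchy, C.~Priebe and M.~Tang. Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel. arXiv:1705.04518.
\bibitem[Schramm and Steurer(2017)]{SS} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
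\bibitem[Tropp(2011)]{Tropp} J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16:262--270, 2011.
\bibitem[Vu(2018)]{Vu} V.~Vu. A simple SVD algorithm for finding hidden partitions. \emph{Combin. Probab. Comput.} 27:124--140, 2018.
\bibitem[Yu et al.(2015)]{YWS} Y.~Yu, T.~Wang and R.~Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102:315--323, 2015.
\end{thebibliography}

\appendix

\section{Analysis of the Embedding and the Slices}\label{app:lemmas}

Throughout the proof of Theorem~\ref{thm:main}, we work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:dir}.

\subsection{Proof of Lemma~\ref{lem:embed}}

Write $F\approx F'$ if $\|F-F'\|\lesssim\delta$.

\paragraph{The isometry:}
For $T\in\{A,B,[n]\}$, let $R_T=J_TZ^\top/\sqrt n$, and let $R=R_{[n]}$. Since $JJ_T=J_T$, Lemma~\ref{lem:conc}(a) gives
\begin{equation}\label{eq:RT}
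R^\top R_T=\frac1n\big(Z_TZ_T^\top-|T|\,\bar z_T\bar z_T^\top\big)\approx\frac{|T|}n\Sigma ,
\end{equation}
where $\bar z_T$ is the mean of the $z_v$ over $T$. In particular $R^\top R\approx\Sigma$. Also $R\one=0$ and $\one^\top R=0$. So $R$ has exactly $k-1$ nonzero singular values, each equal to $1+O(\delta)$. Replace them by $1$ and add $\one\one^\top/\sqrt{nk}$. The resulting matrix $\Phi$ has orthonormal columns, $\Phi\one=\sqrt{k/n}\,\one$, and $R\approx\Phi\Sigma$.

\paragraph{The parameters:}
Fix one of the two pairs $(U,T)$ and let $V=|U|^{-1/2}Z_U$, so that $VV^\top\approx\Sigma$. By \eqref{eq:G}, $JG_U=\sigma RZ_U+JN_U$. Lemma~\ref{lem:conc}(c) then gives
\begin{equation}\label{eq:Gamma}
\Gamma/\sigma\approx\Phi V,\qquad\text{and hence}\qquad|\hat\sigma-\sigma|\lesssim\sigma\delta .
\end{equation}
Averaging the entries of $G_U$ in \eqref{eq:G} gives
\[
|\hat d-d|\le\frac{\sigma}{\sqrt n}\|\bar z_{[n]}\|\,\|\bar z_U\|+\frac{\|N\|}{\sqrt{n|U|}}\lesssim\frac{\sigma\delta}{\sqrt n}.
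\]
Since $q=d-a\sigma/\sqrt n$ and $p=q+ak\sigma/\sqrt n$, the errors in $\hat p$ and $\hat q$ are $O(ak\sigma\delta/\sqrt n)=O((p-q)\delta)$. This proves \eqref{eq:P}, and shows that $p/2\le\hat p\le2p$.

\paragraph{The signal:}
The norm of $(I-H)\Gamma$ is the $k$th singular value of $\Gamma$. It is $O(\sigma\delta)$ by \eqref{eq:Gamma}, because $V$ has rank at most $k-1$. Thus $(I-H)\Phi V\approx0$. Multiplying by $V^\top\Phi^\top$ gives $(I-H)H_0\approx0$, where $H_0=\Phi\Sigma\Phi^\top$. As $H$ and $H_0$ are orthogonal projections of equal rank, $H\approx H_0$.

Since $H$ has trace $k-1$, the matrix $D$ deletes at most $2kL/p$ coordinates. Each row of $R_T$ has squared norm at most $4ak/n$. So $\|(I-D)R_T\|^2\le8ak^2L/(np)\le8\delta^2$ by \eqref{eq:delta}. Together with \eqref{eq:RT}, this gives
\[
HDR_T\approx\Phi\Sigma\Phi^\top R_T\approx\Phi R^\top R_T\approx\frac{|T|}{n}\Phi\Sigma .
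\]
Now $J_TG_v=\sigma R_Tz_v+J_TN_v$ by \eqref{eq:G}. Therefore, for a single matrix $\Delta\approx0$,
\begin{equation}\label{eq:y}
y_v-\Phi z_v=\Delta z_v+WN_v\qquad\text{for all }v\in T .
\end{equation}
Since $\|W\|\lesssim1/\sigma$, we get $\|Y_T-\Phi Z_T\|\lesssim\delta\|Z\|+\|N\|/\sigma\lesssim\delta\sqrt n$. Adding the two halves proves the first bound.

\paragraph{The noise at one node:}
Fix $v\in T$ and condition on $\Pi$ and $G_U$. This fixes $W$, whose columns outside $T$ vanish. The variables $N_{jv}$, $j\in T\setminus\{v\}$, remain independent and centered, with absolute value at most $1$ and variance at most $p$. Suppose that $\hat p\le2p$ and $\hat\sigma\ge\sigma/2$; this holds w.h.p.\ and depends only on $G_U$.

As $W$ has rank less than $k$, we have $\sum_j\|W_j\|^2\lesssim k/\sigma^2$. Since $\|H_j\|^2=H_{jj}$, each column of $HD$ has norm at most $\sqrt{2p/L}$. Each column of $J_T$ has $\ell_1$ norm at most $2$, so $\max_j\|W_j\|\lesssim\sqrt{p/L}/\sigma$. Apply Proposition~\ref{prop:freedman} to $\sum_{j\ne v}N_{jv}W_j$, and bound the term $j=v$ by $\|W_v\|$. W.h.p.,
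\[
\|WN_v\|\lesssim\frac{\sqrt{kpL}+L\sqrt{p/L}}{\sigma}\lesssim\delta\sqrt k .
\]
Finally, $\|\Delta z_v\|\lesssim\delta\sqrt{kL}$ by Lemma~\ref{lem:dir}(a). The second bound follows from \eqref{eq:y} and a union bound over $v$. \qed

\subsection{Proof of Lemma~\ref{lem:slice}}

Consider the $2n+k^2$ vectors $\Phi z_v$, $y_v-\Phi z_v$ and $\Phi w_{ij}$, where the $w_{ij}$ are the sampling errors in Lemma~\ref{lem:conc}(b). Suppose that $|\ip{h,u}|\le\beta\|u\|$ for each vector $u$ in this list. We claim that
\begin{equation}\label{eq:slice}
\|\hat M(h)-M(h)\|\lesssim\beta\delta\sqrt{aL}=\beta\eta/L .
\end{equation}
The claim proves the lemma. For a unit vector we may take $\beta=1$. The Gaussian vectors are independent of the list, so w.h.p.\ we may take $\beta\lesssim\sqrt L$ for all of them.

To prove the claim, put $\hat F=Y+\mu\one^\top$ and $F=\Phi Z+\mu\one^\top=\Phi X$, and compare
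\[
\hat M(h)=\frac1{\lambda n}\hat F\Diag(Y^\top h)\hat F^\top
\qquad\text{with}\qquad
M_0(h)=\frac1{\lambda n}F\Diag(Z^\top\Phi^\top h)F^\top .
\]
Since $\|\mu\|\le1$, the outer factors have norm $O(\sqrt n)$, and by Lemma~\ref{lem:embed} they differ by $O(\delta\sqrt n)$. By Lemmas~\ref{lem:dir}(a) and~\ref{lem:embed}, the diagonal factors have norm $O(\beta\sqrt{kL})$ and differ by $O(\beta\delta\sqrt{kL})$. Changing one factor at a time gives $\|\hat M(h)-M_0(h)\|\lesssim\beta\delta\sqrt{kL}/\lambda$.

By Proposition~\ref{prop:moments},
\[
M_0(h)-M(h)=\frac1\lambda\sum_{i,j}\ip{h,\Phi w_{ij}}\,\phi_i\phi_j^\top .
\]
By Lemma~\ref{lem:conc}(b), this matrix has Frobenius norm $O(\beta\delta\sqrt k/\lambda)$. Since $\lambda\ge\sqrt{k/a}$, \eqref{eq:slice} follows. \qed

\subsection{Proof of Lemma~\ref{lem:directions}}

We always have $\|\hat\phi_i-\phi_i\|\le2$, so we may assume that $\eta$ is smaller than a suitable constant. Then $\|\hat M(g)-M(g)\|\le b/16$ in every trial. Condition on $\Pi$ and $G$. The vector $\gamma=\Phi^\top g$ is standard Gaussian in $\R^k$; let $\bar\gamma$ be the mean of its entries. The matrix $M(g)$ has eigenpairs $(\gamma_i-\bar\gamma,\phi_i)$, and vanishes on the remaining $n-k\ge2$ dimensions. By the \emph{gap} of a matrix we mean the difference of its two largest eigenvalues.

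\paragraph{Every recorded vector is accurate:}
If $\theta$ is recorded, then $M(g)$ has gap at least $b/8$ by Weyl's inequality. Its top eigenvector is therefore some $\phi_i$. By Proposition~\ref{prop:dk} and Lemma~\ref{lem:slice}, $\theta$ is within $O(\eta)$ of $\phi_i$ or of $-\phi_i$. The map $M$ is linear and $\|M(h)\|\le\|h\|$, so the second case would give
\[
\theta^\top\hat M(\theta)\theta=-\phi_i^\top M(\phi_i)\phi_i+O(\eta)=-(1-1/k)+O(\eta)<0 .
\]
Our choice of sign excludes this. Hence $\|\theta-\phi_i\|\lesssim\eta$.

\paragraph{Every community is recorded:}
Fix $i$, and let $\mathcal C\subset\R^k$ be the set of vectors whose $i$th entry is the largest. If $\gamma-be_i\in\mathcal C$, then $\gamma_i\ge\gamma_j+b$ for all $j\ne i$, and so $\gamma_i-\bar\gamma\ge b/2$. In that case $M(g)$ has top eigenvector $\phi_i$ and gap at least $b/2$, and a vector near $\phi_i$ is recorded. Shifting the Gaussian density and applying Jensen's inequality,
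\[
\Pr[\gamma-be_i\in\mathcal C]=\frac1k\,\E\big[e^{-b\gamma_i-b^2/2}\,\big|\,\gamma\in\mathcal C\big]
\ge\frac1k\exp\Big(-b\,\E\max_j\gamma_j-\frac{b^2}2\Big)\ge\frac{e^{-3/2}}k ,
\]
since $\E\max_j\gamma_j\le\sqrt{2\log k}\le\sqrt L$. The probability that some community is missed in all trials is thus at most $k\exp(-e^{-3/2}L^2)$.

The recorded vectors therefore form $k$ nonempty clusters of radius $O(\eta)$, whose centers $\phi_i$ are at mutual distance $\sqrt2$. The greedy choice takes exactly one vector from each. \qed

\section{Proofs of the Recovery Guarantees}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

The bound \eqref{eq:P} is part of Lemma~\ref{lem:embed}. Since $\Pi(i,v)=1/k+\ip{\phi_i,\Phi z_v}/\sqrt{ak}$,
\[
\sqrt{ak}\,(\tilde\Pi^i-\Pi^i)=\hat\phi_i^\top(Y-\Phi Z)+(\hat\phi_i-\phi_i)^\top\Phi Z .
\]
Apply Lemmas~\ref{lem:embed} and~\ref{lem:directions}, first column by column and then in spectral norm. As $\delta\le\eta$,
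\[
\|\tilde\Pi^i-\Pi^i\|_\infty\lesssim\frac{\eta\sqrt{kL}}{\sqrt{ak}}=L^2\delta,\qquad
\|\tilde\Pi^i-\Pi^i\|\lesssim\eta\sqrt{\frac n{ak}} .
\]
The first bound is \eqref{eq:entry}. If $\xi\ge C_1L^2\delta$, every entry has error less than $\xi/4$, which gives \eqref{eq:support}.

For \eqref{eq:l1}, we use the usual sparse approximation argument. Let $r$ be $\Pi^i$ with all entries at most $1/n$ set to zero. Then $\|\Pi^i-r\|_1\le1$ and $\|\Pi^i-r\|\le n^{-1/2}$, and $r$ is $s$-sparse by Lemma~\ref{lem:dir}(b). Since $\hat\Pi^i$ is a nearest $s$-sparse vector to $\tilde\Pi^i$, we have $\|\hat\Pi^i-r\|\le2\|\tilde\Pi^i-r\|$. The vector $\hat\Pi^i-r$ is $2s$-sparse, so by Cauchy--Schwarz,
\[
\|\hat\Pi^i-\Pi^i\|_1\le1+2\sqrt{2s}\,\big(\|\tilde\Pi^i-\Pi^i\|+n^{-1/2}\big)
\lesssim1+\frac{\eta n\sqrt L}{k}=1+\frac{a^{3/2}L^{5/2}\sqrt{np}}{p-q}.
\]
The last term is at least $1$, and \eqref{eq:l1} follows. \qed

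\subsection{Proof of Proposition~\ref{prop:lower}}

The weights $t_v=\pi_v(1)$ have density proportional to $(t(1-t))^{-1/2}$. Since $n\sqrt\xi\to\infty$, with probability $1-o(1)$ at least two nodes have weight at most $\xi/2$. Let $v$ be the first node with $t_v\le2\xi$, if there is one, and resample its weight from the prior conditioned on $[0,2\xi]$. The resulting matrix $\Pi'$ has the same law as $\Pi$.

With probability bounded away from zero, $t_v\le\xi/2$, $t'_v\ge\xi$, and some other node has weight at most $\xi/2$. That other node fixes the labeling, so on this event no $\hat S$ satisfies \eqref{eq:support} for both $\Pi$ and $\Pi'$.

Given $\Pi$ and $\Pi'$, at most $2n$ edge probabilities differ, each by at most $2\xi(p-q)$, and all lie in $[q,p]$. The Kullback--Leibler divergence between the two graph laws is therefore at most
\[
2n\cdot\frac{4\xi^2(p-q)^2}{q(1-p)}=O(np\,\xi^2)=o(1).
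\]
By Pinsker's inequality, the two graphs, and hence the two outputs, can be coupled to agree with probability $1-o(1)$. So with probability bounded away from zero, the estimator fails on one of two identically distributed instances. \qed

\section{Concentration Bounds}\label{app:conc}

\subsection{Sample Moments and Edge Noise}

\begin{lemma}[Concentration of moments and edges]\label{lem:conc}
W.h.p., the following hold.
\begin{enumerate}
\item[(a)] For $T\in\{A,B,[n]\}$, we have $\|\bar z_T\|\lesssim\delta$ and $\big\||T|^{-1}Z_TZ_T^\top-\Sigma\big\|\lesssim\delta$. In particular, $\|Z\|\lesssim\sqrt n$.
\item[(b)] The vectors $w_{ij}=\frac1n\sum_vx_v(i)x_v(j)z_v-\E[x(i)x(j)z]$ satisfy $\sum_{i,j}\|w_{ij}\|^2\lesssim k\delta^2$.
\item[(c)] $\|N\|\lesssim\sqrt{npL}=\sigma\delta\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|z\|^2\le\|x\|^2\le2ak$ and $\E\|z\|^2\le k$. So each of the vectors $z$, $z\otimes z$ and $k^{-1/2}x\otimes x\otimes z$ has norm $O(a^2k^2)$ and mean squared norm $O(a^2k^2)$. By Proposition~\ref{prop:freedman} and \eqref{eq:delta}, an average of at least $n/3$ independent copies is w.h.p.\ within Euclidean distance
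\[
O\big(ak\sqrt{L/n}+a^2k^2L/n\big)=O(\delta)
\]
of its mean. This gives (a) and (b).

Given $\Pi$, the off-diagonal part of $N$ is a sum of independent centered matrices, one for each possible edge. Proposition~\ref{prop:freedman} applies with $\rho=1$ and $\nu=np$. The diagonal part has norm at most $1$. Since $np\ge L$ by \eqref{eq:delta}, we get (c).
\end{proof}

\subsection{Two Properties of the Dirichlet Distribution}

\begin{lemma}[Norm and sparsity]\label{lem:dir}
W.h.p., (a) $\max_v\|z_v\|\lesssim\sqrt{kL}$, and (b) every row of $\Pi$ has at most $8aLn/k$ entries larger than $1/n$.
\end{lemma}

\begin{proof}
(a) In the urn, the law of $\ell_{t+1}$ given the earlier labels is
\[
m_t=\frac{\alpha_0\one/k+e_{\ell_1}+\dots+e_{\ell_t}}{\alpha_0+t},\qquad m_0=\one/k .
\]
Thus $m_t-m_{t-1}=(e_{\ell_t}-m_{t-1})/(\alpha_0+t)$ is a martingale difference of norm at most $\sqrt2/(\alpha_0+t)$. The squares of these bounds sum to at most $4/a$, and $m_t\to\pi$ by the law of large numbers. Proposition~\ref{prop:freedman} gives $\|\pi-\one/k\|\lesssim\sqrt{L/a}+L/a$ w.h.p. The left side is also at most $1$, so it is $O(\sqrt{L/a})$. Multiply by $\sqrt{ak}$ and take a union bound over the nodes.

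(b) A label $i$ occurs among $\ell_1,\dots,\ell_n$ only if some fresh draw equals $i$. This has probability at most $\frac1k\big(1+\sum_{t=1}^{n-1}\alpha_0/t\big)\le2aL/k$. Given $\pi(i)>1/n$, the label occurs with probability at least $1-1/e>1/2$. Hence $\Pr[\pi(i)>1/n]\le4aL/k$. The entries of a row are independent, so by the Chernoff bound a given row fails with probability at most $\exp(-4aLn/(3k))$.
\end{proof}

\subsection{Standard Results}

\begin{proposition}[Bernstein--Freedman inequality; {\citealp[Corollary 1.3]{Tropp}}]\label{prop:freedman}
Let $(Q_t)$ be a martingale difference sequence of $d_1\times d_2$ matrices. Suppose that, almost surely, $\|Q_t\|\le\rho$ and both $\sum_t\E_{t-1}Q_tQ_t^\top$ and $\sum_t\E_{t-1}Q_t^\top Q_t$ have norm at most $\nu$. Then the probability that some partial sum has norm at least $u$ is at most
\[
(d_1+d_2)\exp\Big(-\frac{u^2/2}{\nu+\rho u/3}\Big).
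\]
\end{proposition}

In particular, if $d_1,d_2\le n^2$, then w.h.p.\ all partial sums have norm $O(\sqrt{\nu L}+\rho L)$. For vectors, any bound on $\sum_t\E_{t-1}\|Q_t\|^2$ can serve as $\nu$.

\begin{proposition}[Davis--Kahan theorem; {\citealp[Theorem 2]{YWS}}]\label{prop:dk}
Let $M,\hat M$ be symmetric matrices with top unit eigenvectors $\phi,\theta$. If the two largest eigenvalues of $M$ differ by $\tau>0$, then $\min_\pm\|\theta\pm\phi\|\le2^{3/2}\|\hat M-M\|/\tau$.
\end{proposition}

We also use two facts from linear algebra. By Weyl's inequality, a perturbation moves each singular value, and each eigenvalue in the symmetric case, by at most its norm. For orthogonal projections $H,H_0$ of equal rank, $\|H-H_0\|=\|(I-H)H_0\|$.

\end{document}
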